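\documentclass[11pt,draftcls,letterpaper,onecolumn]{IEEEtran}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A Double Counting Proof of the Exact Bound on Linear Regions of Piecewise Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of linear regions is a standard measure of the expressiveness of neural networks with piecewise linear activations (PLNNs). Hu and Zhang determined its exact maximum for one hidden layer by solving a recurrence in three indices. In this paper, we derive their theorem from one observation: an input at which exactly $k$ neurons are at a breakpoint lies in $2^{k}$ closed cells and in $2^{k}$ intersections of breakpoint hyperplanes. It follows that there are as many cells as intersections, and the latter can be counted by inspection. We give self-contained proofs of (i) the exact maximum for shallow PLNNs; (ii) its order of growth, uniformly in the width and the number of breakpoints; and (iii) the resulting upper bound for deep PLNNs.
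\end{abstract}

\begin{IEEEkeywords}
Piecewise linear neural network, linear region, hyperplane arrangement, double counting.
\end{IEEEkeywords}

\section{Introduction}
Deep neural networks are now the main tool for vision, speech and language tasks, and their success has raised the question of how an architecture limits the functions it can compute. For networks with piecewise linear activations (PLNNs), the question has a geometric form. Such a network divides its input space into regions on which it is affine, and the number of these regions shows what is gained from depth, from width and from additional breakpoints in the activation.

Pascanu et al.\ \cite{Pascanu2013} and Mont\'ufar et al.\ \cite{Montufar2014} used this number to separate deep rectifier networks from shallow ones, and Serra et al.\ \cite{Serra2018} sharpened their bounds. Hu and Zhang \cite[Theorem 1]{Hu2018} then found the exact maximum for a single layer whose activation has any number $p$ of breakpoints. They start from the classical count for $p=1$, insert the remaining hyperplanes, and solve the resulting recurrence by induction and binomial summation. Later, Mont\'ufar, Ren and Zhang \cite{MRZ2022} and Goujon et al.\ \cite{Goujon2024} obtained the compact form $\sum_{k\leq d}\binom{n}{k}p^{k}$ for wider classes of activations. Both rely on Zaslavsky's theorem \cite{Zaslavsky1975} for attainment, and on deeper results of discrete geometry for the upper bound. The formula has recently been applied to Kolmogorov--Arnold networks \cite{Su2026}.

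The simplest earlier proofs known to us are of two kinds. The first is the insertion method of Steiner \cite{Steiner1826} and Schl\"afli \cite{Schlafli1901}, which, applied one neuron at a time, gives $\mathcal{R}(d,n)=\mathcal{R}(d,n-1)+p\,\mathcal{R}(d-1,n-1)$. It must match the regions that are cut with those of an induced arrangement, check that the induced arrangement inherits the parallel families and the genericity, and solve the recurrence. The second assigns to each region its lowest vertex \cite[Section 6.1]{Matousek2002} or its point nearest to a base point (see \cite{Kabluchko2020}). It needs an additional generic direction or point, and a local analysis to decide which region belongs to which intersection.

This paper gives a proof that needs none of these steps. The contributions are as follows.
\begin{itemize}
\item We prove the theorem of Hu and Zhang by counting the closed cells and the intersections that contain a given point. Their formula and the compact one are two ways of listing the intersections, so there is no recurrence to solve and no binomial identity to verify.
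\item We read off the order of growth $\Theta((np)^{d})$. This gives the asymptotic statement of \cite{Hu2018} when $n$ or $p$ is fixed, and corrects it when both grow.
\item We deduce the bound for deep PLNNs \cite[Theorem 2]{Hu2018}, including networks with degenerate weights.
\end{itemize}

The ingredients have earlier sources. Lemma \ref{lemma1} expresses the existence of the Euler characteristic for unions of convex sets, and its short proof is Hadwiger's \cite{Hadwiger1955}. Euler's relation was used to count regions by Buck \cite{Buck1943} and Zaslavsky \cite{Zaslavsky1975}. The closest earlier work is that of Beck and Zaslavsky \cite{Beck2006}, who express the number of closed regions through a point as a M\"obius-weighted sum over the intersections through it. Related expansions are proved by insertion in \cite{Walks2026}. For generic arrangements our double count is a special case of their identity. What we add is the observation that this case can be seen directly, before any region has been counted, and that it implies the whole theorem.

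\section{Preliminaries}
Write $[n]=\{1,\ldots,n\}$. A PLNN with $n_{0}$ inputs and $L$ hidden layers of widths $n_{1},\ldots,n_{L}$ computes
\begin{align}
\mathcal{F}=f_{L+1}\circ h_{L}\circ f_{L}\circ\cdots\circ h_{1}\circ f_{1},
\end{align}
where $f_{l}:\mathbb{R}^{n_{l-1}}\rightarrow\mathbb{R}^{n_{l}}$ is affine and the activation $h_{l}:\mathbb{R}\rightarrow\mathbb{R}$ is applied to each coordinate. The activation has $p\geq1$ breakpoints $e_{1}<\cdots<e_{p}$, which cut $\mathbb{R}$ into open intervals $A_{1},\ldots,A_{p+1}$. It is affine on each $A_{j}$ and is not affine in any neighborhood of a breakpoint. A \emph{linear region} of $\mathcal{F}$ is a maximal nonempty connected open set on which $\mathcal{F}$ is affine.

Consider one layer with $d$ inputs and $n$ neurons. Neuron $i$ has the pre-activation $z_{i}(\mathbf{x})=\mathbf{w}_{i}^{T}\mathbf{x}+b_{i}$, and it is at the breakpoint $e_{j}$ on the set $H_{i,j}=\{\mathbf{x}\in\mathbb{R}^{d}:z_{i}(\mathbf{x})=e_{j}\}$. The arrangement $\mathcal{A}=\{H_{i,j}\}_{i\in[n],j\in[p]}$ determines three kinds of convex sets.
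\begin{itemize}
\item A \emph{region} is a nonempty set $\{\mathbf{x}:z_{i}(\mathbf{x})\in A_{s_{i}}\text{ for all }i\}$, labeled by its activation pattern $\mathbf{s}\in[p+1]^{n}$.
\item A \emph{cell} is a nonempty set $\{\mathbf{x}:z_{i}(\mathbf{x})\in\overline{A_{s_{i}}}\text{ for all }i\}$, defined by the closed intervals and labeled by $\mathbf{s}$.
\item A \emph{flat} is a nonempty set $\bigcap_{i\in S}H_{i,j_{i}}$, labeled by $S\subseteq[n]$ and $(j_{i})_{i\in S}$. The choice $S=\emptyset$ gives $\mathbb{R}^{d}$.
\end{itemize}
All three are counted by their labels. The regions are open, convex and disjoint, so they are the connected components of $\mathbb{R}^{d}\setminus\bigcup H_{i,j}$. These components are the objects counted in \cite[Theorem 1]{Hu2018}.

We call $\mathcal{A}$ \emph{generic} if any $d$ or fewer of the $\mathbf{w}_{i}$ are linearly independent and no input puts more than $d$ neurons at breakpoints. The first condition holds if, for $k\leq d$, the first $k$ coordinates of any $k$ weight vectors have nonzero determinant. The second holds if the rows $(\mathbf{w}_{i}^{T},b_{i}-e_{j_{i}})$ of any $d+1$ distinct neurons have nonzero determinant for all choices of the $j_{i}$. These determinants are finitely many nonzero polynomials in the weights and biases, so generic parameters are dense.

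\section{Shallow PLNNs}
This section treats a single hidden layer, with $d=n_{0}$ and $n=n_{1}$. The idea is visible for one neuron. The $p+1$ closed intervals cover each breakpoint twice and every other real number once. The whole line together with the $p$ breakpoints does exactly the same. Taking a product over the neurons, the cells cover each input as often as the flats do. For convex sets, this is enough to make the two lists equally long.

\begin{lemma}[Hadwiger]\label{lemma1}
Consider two finite lists of nonempty compact convex subsets of $\mathbb{R}^{d}$, with repetitions allowed. If every point lies in as many members of the first list as of the second, then the lists have the same length.
\end{lemma}
\begin{IEEEproof}
Given in Appendix \ref{A}.
\end{IEEEproof}

It remains to count the flats, which gives the theorem of Hu and Zhang. We use $0^{0}=1$, and empty sums are zero.

\begin{theorem}\label{theorem1}
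The maximal number of regions of $\mathcal{A}$, over all weights and biases, is
\begin{align}\label{main}
\mathcal{R}(d,n)=\sum_{k=0}^{d}\binom{n}{k}p^{k}=\sum_{a=0}^{n}\binom{n}{a}(p-1)^{a}\sum_{m=0}^{d-a}\binom{n-a}{m},
\end{align}
and every generic $\mathcal{A}$ attains it. If $n\leq d$, then $\mathcal{R}(d,n)=(p+1)^{n}$. If $n>d$, then
\begin{align}\label{growth}
(np/d)^{d}\leq\mathcal{R}(d,n)\leq3(np)^{d}.
\end{align}
\end{theorem}
\begin{IEEEproof}
Given in Appendix \ref{B}.
\end{IEEEproof}

\begin{remark}
The last expression in Eq.~\eqref{main} is the one in \cite{Hu2018}, where the growth for fixed $d$ is stated as $\Theta((p+n)^{d})$. Since $(p+n)/2\leq np\leq\min\{p,n\}(p+n)$, Eq.~\eqref{growth} proves that statement whenever one of $p$ and $n$ is fixed. When both tend to infinity, Eq.~\eqref{growth} shows that the sum must be replaced by the product. For example, $\mathcal{R}(1,n)=1+np$.
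\end{remark}

\section{Deep PLNNs}
This section passes from one layer to the whole network. On a set where the earlier layers are affine, the next layer acts as a shallow PLNN whose input dimension is limited by the narrowest layer so far. Applying Theorem \ref{theorem1} layer by layer, as in \cite{Serra2018,Hu2018}, gives the following bound.

\begin{theorem}\label{theorem2}
Let $d_{l}=\min\{n_{0},\ldots,n_{l}\}$ and $N=\prod_{l=1}^{L}\mathcal{R}(d_{l},n_{l})$. There are at most $N$ disjoint open convex sets, with dense union in $\mathbb{R}^{n_{0}}$, on each of which every pre-activation is constant or stays in one interval $A_{j}$. In particular, $\mathcal{F}$ has at most $N$ linear regions. For $L=1$, the maximal number of linear regions of $\mathcal{F}$ is exactly $N=\mathcal{R}(n_{0},n_{1})$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix \ref{C}.
\end{IEEEproof}

The last assertion confirms that the maximum in Theorem \ref{theorem1} is the same whether one counts regions of the arrangement or linear regions of the computed function.

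\section{Discussion and Conclusions}
We derived the maximal number of linear regions of a shallow PLNN from the fact that cells and flats cover the input space equally often. Parallel hyperplanes, which are the main obstacle in \cite{Hu2018}, need no separate treatment: they only mean that a flat uses at most one breakpoint of each neuron. The one induction behind Theorem \ref{theorem1} is in Lemma \ref{lemma1}. It concerns arbitrary convex sets, so no structure of the arrangement has to be carried through it.

The same proof gives two variants. If neuron $i$ has $p_{i}$ breakpoints, the maximum is $\sum_{|S|\leq d}\prod_{i\in S}p_{i}$, in agreement with \cite{MRZ2022,Goujon2024}. If the inputs are restricted to a compact convex set, then that set meets equally many cells and flats.

The bounds for deep rectifier networks in \cite[Theorem 3]{Hu2018} are a separate result, which we do not reprove. We note only that the lower bound there has to be read as a count of activation patterns. For $L=3$ and $n_{0}=n_{1}=n_{2}=n_{3}=1$ it equals $4$. By induction on the layer, however, each hidden output of such a network is an affine function of the projection of the input onto a closed interval, so $\mathcal{F}$ has at most three linear regions.

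\appendices
\section{Proof of Lemma \ref{lemma1}}\label{A}
\begin{IEEEproof}
For $d=0$ the space is a single point and the claim is the hypothesis. For $d\geq1$, let $g(t)$ be the number of members of a list that meet the hyperplane $x_{d}=t$. By induction, applied to the nonempty sections in this hyperplane, both lists give the same function $g$. Each member contributes to $g$ the indicator of a compact interval. Hence $g(t)-\lim_{u\downarrow t}g(u)$ is the number of members on which the maximum of $x_{d}$ equals $t$, and the sum of these jumps is the length of either list.
\end{IEEEproof}

\section{Proof of Theorem \ref{theorem1}}\label{B}
\begin{IEEEproof}
Suppose that an input $\mathbf{x}$ puts exactly $k$ neurons at breakpoints. A cell through $\mathbf{x}$ is specified by choosing one of the two adjacent intervals for each of these neurons. A flat through $\mathbf{x}$ is specified by choosing a subset $S$ of these neurons. So $\mathbf{x}$ lies in $2^{k}$ cells and in $2^{k}$ flats. After intersecting all cells and flats with a closed ball that meets each of them, Lemma \ref{lemma1} gives
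\begin{align}\label{key}
\#\text{cells}=\#\text{flats}.
\end{align}

Let $\mathcal{A}$ be generic. The equations $z_{i}(\mathbf{x})=e_{j_{i}}$, $i\in S$, are solvable exactly when $|S|\leq d$, so there are $\sum_{k\leq d}\binom{n}{k}p^{k}$ flats. At a point of a cell with label $\mathbf{s}$, the neurons at breakpoints have independent weight vectors, so a small move of the point puts every $z_{i}$ in the open interval $A_{s_{i}}$. Thus cells and regions have the same labels, and by Eq.~\eqref{key} there are $\sum_{k\leq d}\binom{n}{k}p^{k}$ regions.

No arrangement has more. Indeed, pick one point in each of its regions. The strict inequalities satisfied by these points survive a small change of the parameters, so a nearby generic arrangement has at least as many regions.

The last expression in Eq.~\eqref{main} lists the flats of a generic arrangement by the number $a$ of neurons in $S$ with $j_{i}>1$ and the number $m$ with $j_{i}=1$. The case $n\leq d$ is the binomial theorem. For $n>d$, Eq.~\eqref{growth} follows from $\binom{n}{d}\geq(n/d)^{d}$ and from $\binom{n}{k}p^{k}\leq(np)^{d}/k!$ for $k\leq d$.
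\end{IEEEproof}

\section{Proof of Theorem \ref{theorem2}}\label{C}
\begin{IEEEproof}
Start with the single set $\mathbb{R}^{n_{0}}$, and let $U$ be one of the sets obtained for the first $l-1$ layers. On $U$ the earlier activations act as affine maps, so the pre-activation vector of layer $l$ agrees with an affine map that factors through $\mathbb{R}^{n_{1}},\ldots,\mathbb{R}^{n_{l}}$. This map has rank at most $d_{l}$. It can therefore be written as $\mathbf{z}\circ\pi$, with $\pi:\mathbb{R}^{n_{0}}\rightarrow\mathbb{R}^{d_{l}}$ linear and onto, and $\mathbf{z}$ affine. By Theorem \ref{theorem1}, the nonconstant coordinates of $\mathbf{z}$ define at most $\mathcal{R}(d_{l},n_{l})$ regions. Their preimages under $\pi$ are disjoint, open and convex, and cover $\mathbb{R}^{n_{0}}$ up to finitely many hyperplanes. Replace $U$ by its nonempty intersections with these preimages. After $L$ steps we have at most $N$ sets with the stated properties, and $\mathcal{F}$ is affine on each.

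If $\mathcal{F}$ is affine on two overlapping connected open sets, then it is affine on their union. Hence distinct linear regions are disjoint, and a linear region contains each of our sets that it meets. By density it meets at least one, so there are at most $N$ linear regions.

Finally, let $L=1$. Take a generic hidden layer and let one output be $\sum_{i}h_{1}(z_{i}(\mathbf{x}))$. Through any $\mathbf{x}\in H_{i,j}$ there is, by genericity, a line along which $z_{i}$ varies while the other neurons at breakpoints stay constant. On this line near $\mathbf{x}$, the $i$-th summand is not affine and all the others are. So no linear region contains $\mathbf{x}$. The linear regions of $\mathcal{F}$ are therefore exactly the $\mathcal{R}(n_{0},n_{1})$ regions of $\mathcal{A}$.
\end{IEEEproof}

\end{document}
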